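\documentclass[11pt,a4paper]{article}

\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cR}{\mathcal R}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\ba}{\boldsymbol a}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\KL}{KL}

\title{Polynomial point sets of logarithmic degree\\
and the inverse star discrepancy}
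\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $N$ random points in $[0,1)^d$ whose $d$ coordinate sequences are
mutually independent, each consisting of $k$-wise independent uniform
variables.  For $k\ge8$ we prove that, with probability at least $1-1/(2d)$,
their star discrepancy is at most
$C(\sqrt{d/N}+N^{-ck/\log(2d)})$, where $C,c>0$ are absolute constants.
Hence, for $N\ge d$, the values of $d$ independent random polynomials of degree
$O(1+\min\{\log d,\log(N/d)\})$ over a finite field attain the Monte Carlo
order $\sqrt{d/N}$.  Suzuki's bound for the same construction requires degree
of order $d(1+\log(N/d))$.  In particular, discrepancy $\varepsilon$ is reached
by $O(d\varepsilon^{-2})$ points with degree $O(1+\log\varepsilon^{-1})$,
whatever the dimension.  Our degree is optimal up to a constant factor, even
among deterministic choices of the polynomials, when
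$d\le N\le\exp(d^{1/3})$, the field has between $N$ and $N^2$ elements, and
these are encoded by their digits in a basis.  The proof peels a box one
coordinate at a time and rests on a decoupling inequality for leave-one-out
statistics.
\end{abstract}

\medskip
\noindent\textbf{Keywords.}
Star discrepancy, tractability, $k$-wise independence, polynomials over finite
fields, decoupling.

\noindent\textbf{2020 Mathematics Subject Classification.}
11K38, 60E15, 65C05, 65C10.

\section{Introduction}

Let $P=(\bx_1,\ldots,\bx_N)$ be a multiset in $[0,1)^d$.  Its local discrepancy
at $\bz\in[0,1]^d$ and its star discrepancy are
\begin{equation}
\Delta(\bz)=\frac1N\sum_{n=1}^N\prod_{j=1}^d\ind_{[0,z_j)}(x_{n,j})
-\prod_{j=1}^dz_j,
\qquad
D_N^*(P)=\sup_{\bz\in[0,1]^d}|\Delta(\bz)|.
\label{eq:star}
\end{equation}
Through the Koksma--Hlawka inequality, $D_N^*(P)$ controls the error of
equal-weight cubature with nodes $P$; see \cite{Nie92}.

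The inverse star discrepancy $n^*(d,\varepsilon)$ is the least $N$ for which
$D_N^*(P)\le\varepsilon$ is possible.  Heinrich, Novak, Wasilkowski and
Wo\'zniakowski~\cite{HNWW01} proved $n^*(d,\varepsilon)=O(d\varepsilon^{-2})$
by showing that independent uniform points have discrepancy $O(\sqrt{d/N})$
with positive probability.  Aistleitner~\cite{Ais11} gave a proof by dyadic
chaining, and Doerr~\cite{Doe14} showed that independent points do no better.
Neither the exponent of $d$ nor that of $\varepsilon^{-1}$ can be lowered in a
uniform polynomial bound \cite{Hin04,Dic26}.

Suzuki~\cite{Suz26} asked how much independence the bound $O(\sqrt{d/N})$
needs.  For $N\ge d$ he showed that $k$-wise independent points suffice with
\begin{equation}
k=O\bigl(d(1+\log(N/d))\bigr),
\label{eq:suzuki}
\end{equation}
and he realized them as the values of $d$ random polynomials of degree less
than $k$ over a finite field $\F_q$.  A degree that grows almost linearly with
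$d$ is inherent in the method.  The chaining argument takes a union bound over
exponentially many boxes and asks that each of them fail with probability
$e^{-\Omega(d)}$.  But the first polynomial vanishes identically with
probability $q^{-k}$, and then the box $[0,\frac12)\times[0,1)^{d-1}$ has error
$\frac12$.  The required tail bound is therefore false when $k\log q=o(d)$.

We show that the discrepancy bound nevertheless persists down to logarithmic
degree.  We use a feature of the construction that \eqref{eq:suzuki} does not
exploit: different coordinates come from independent polynomials.  Suppose that
the $d$ columns of the array $(X_{n,j})$ are mutually independent, and that the
entries of each column are uniform and $k$-wise independent, with $k\ge8$.  Our
main result, Theorem~\ref{thm:main}, states that for all $d$ and $N$,
\begin{equation}
D_N^*(\bX_1,\ldots,\bX_N)
\le C\left(\sqrt{\frac dN}+N^{-ck/\log(2d)}\right)
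\label{eq:intro-main}
\end{equation}
with probability at least $1-1/(2d)$.  For $N\ge d$, the Monte Carlo order is
thus attained with
\begin{equation}
k=O\bigl(1+\min\{\log d,\ \log(N/d)\}\bigr).
\label{eq:intro-degree}
\end{equation}
One value of order $\log(2d)$ serves all sample sizes.  At
$N\asymp d\varepsilon^{-2}$, one value of order $1+\log\varepsilon^{-1}$ serves
all dimensions.  The constants are absolute.  We have not optimized them, and
they are far worse than those in \cite{Suz26}.

The second term in \eqref{eq:intro-main} reflects a real obstruction.  Let field
elements be encoded by their digits in a basis, and assume $d\ge16$ and
$k\log q\le\sqrt d$.  Theorem~\ref{thm:lower} shows that \emph{every} choice of
$d$ polynomials of degree less than $k$ then gives discrepancy at least
$q^{-9k/\log d}/64$.  For this encoding, $d\le N\le\exp(d^{1/3})$ and
$N\le q\le N^2$, it follows that \eqref{eq:intro-degree} is the exact order of
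the least $k$ at which polynomial point sets reach the Monte Carlo bound
(Corollary~\ref{cor:degree}).

The proof never estimates the probability that a given box has large
discrepancy.  We enlarge a box step by step until it becomes the cube, moving
one face at a time, and at each step we choose a face whose move causes a small
error.  This can fail only at a box for which all available moves are bad.  If
the box has $s$ nontrivial sides, we need that event to have probability
exponentially small in $s$.  The difficulty is that each of the $s$ errors
depends on all $s$ columns.  We write the indicator of a box as an average of
parities, each of which ignores about half of the columns, and prove a
decoupling inequality for such averages (Proposition~\ref{prop:decoupling}).

Several ingredients are borrowed.  Moment matching under limited independence
is classical \cite{SSS95}, and we use it as in \cite{Suz26}.  The polynomial
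sample space goes back to Joffe~\cite{Jof74}, and the passage from grid points
to uniform points is that of \cite{Suz26}.  Our maximal inequalities are dyadic
arguments of Kolmogorov type; compare \cite{BW71}.  Removing variables one at a
time is familiar from the analysis of hashing, for instance in \cite{PT12}.  The
decoupling proof uses Shearer's entropy inequality \cite{CGFS86} and a random
order of exposure, a device known from \cite{Rad97}.  The lower bound combines
the pigeonhole argument behind the Hamming bound with the standard use of a
character as a test function \cite[Chapter~3]{Nie92}.

Among other structured samples, Latin hypercube samples attain the order
$\sqrt{d/N}$ \cite{GH21}, by an argument that again needs exponential tails for
individual boxes.  For unions of randomly shifted Korobov lattices, Du and
Dick~\cite{DD26} obtained $O(d\log N/\sqrt N)$.  Logarithmic independence also
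appears in the theorem of Even et al.~\cite{EGLNV98} on approximating the
volumes of rectangles, which Dick and Pillichshammer~\cite{DP26} adapted to
prove quasi-polynomial tractability for Korobov's explicit $p$-sets.  There the
limited independence is among the coordinates of one point, and the number of
points obtained is $(ed)^{O(1+\log\varepsilon^{-1})}$.  Here it is among the
points, and their number is $O(d\varepsilon^{-2})$.  Our construction remains
randomized.

Section~\ref{sec:moments} contains the moment estimates for one column and
Section~\ref{sec:decoupling} the decoupling inequality.
Section~\ref{sec:peeling} proves \eqref{eq:intro-main}, and
Section~\ref{sec:field} treats polynomial point sets.  Logarithms are natural,
$\log_+x=\max\{0,\log x\}$, and $[d]=\{1,\ldots,d\}$.

\section{Independent coordinates and finite-moment estimates}
\label{sec:moments}

\begin{definition}
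\label{def:coordinatewise}
Random points $\bX_1,\ldots,\bX_N$ in $[0,1)^d$ are \emph{coordinatewise
$k$-wise independent} if
\begin{enumerate}
\item[(i)] the columns $W_j=(X_{1,j},\ldots,X_{N,j})$, $j\in[d]$, are mutually
independent, and
\item[(ii)] every entry is uniform on $[0,1)$, and any $k$ or fewer entries of
one column are independent.
\end{enumerate}
\end{definition}

Such points are $k$-wise independent and uniform on the cube.  The columns need
not have the same law, and we allow $k>N$.  We write
$\|Z\|_r=(\E|Z|^r)^{1/r}$.

\begin{lemma}
\label{lem:moment}
Let $Z_1,\ldots,Z_N$ be $k$-wise independent and centered, with $|Z_n|\le1$.
Suppose that $V\ge1$ and $\sum_n\E Z_n^2\le V$.  Then
$\|\sum_nZ_n\|_r\le2r\sqrt V$ for every even $r$ with $2\le r\le k$.
\end{lemma}

\begin{proof}
Put $S=\sum_nZ_n$.  Each monomial of $S^r$ involves at most $k$ variables, so
$\E S^r$ may be computed as if the $Z_n$ were independent.  Let $t=V^{-1/2}$.
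Since $e^x\le1+x+x^2$ for $|x|\le1$, independent variables satisfy
$\E e^{\pm tS}\le e^{t^2V}=e$.  Hence
$\E S^r\le r!\,t^{-r}\E\cosh(tS)\le e\,r!\,V^{r/2}\le(2r\sqrt V)^r$.
\end{proof}

Fix $y\in(0,1]$.  For an interval $I\subseteq[0,y)$, define
\begin{equation}
\eta_I^y=\frac{|I|}y\ind_{[0,y)}-\ind_I,
\qquad
\overline\eta_I^y=\max\left\{\frac{|I|}y\ind_{[0,y)},\ \ind_I\right\}.
\label{eq:eta}
\end{equation}
The function $\eta_I^y$ is additive in $I$, has integral zero, and satisfies
$\int(\eta_I^y)^2\le|I|$.  Moreover, $\int\overline\eta_I^y\le2|I|$ and
$|\eta_{I'}^y|\le\overline\eta_I^y\le1$ whenever $I'\subseteq I$.  Note that
\begin{equation}
\eta_{[z,y)}^y=\ind_{[0,z)}-\frac zy\ind_{[0,y)}.
\label{eq:eta-move}
\end{equation}

\begin{lemma}[Maximal inequality for one column]
\label{lem:column}
Let $U_1,\ldots,U_N$ be $k$-wise independent and uniform on $[0,1)$, and let
$0<w\le y\le1$.  Let $v\in[-1,1]^N$ have at most $M$ nonzero entries, where
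$Mw\ge1$.  If $r$ is even and $4\le r\le k$, then
\[
\left\|\sup_{y-w\le z\le y}
\Bigl|\sum_{n=1}^Nv_n\eta_{[z,y)}^y(U_n)\Bigr|\right\|_r
\le20r\sqrt{Mw}.
\]
\end{lemma}

\begin{proof}
Put $V=Mw$ and choose the integer $h_0\ge0$ with $1\le V2^{-h_0}<2$.  Let
$\mathcal I_h$ be the partition of $[y-w,y)$ into $2^h$ equal intervals.  Each
$[z,y)$ is a disjoint union of at most one member of each $\mathcal I_h$,
$0\le h\le h_0$, and a subinterval of a member of $\mathcal I_{h_0}$.  The
supremum is therefore at most
\[
\sum_{h=0}^{h_0}\max_{I\in\mathcal I_h}\Bigl|\sum_nv_n\eta_I^y(U_n)\Bigr|
+\max_{I\in\mathcal I_{h_0}}\sum_n|v_n|\,\overline\eta_I^y(U_n).
\]
The $L_r$-norm of a maximum of $m$ variables is at most $m^{1/r}$ times the
largest of their norms.  By Lemma~\ref{lem:moment}, the term with index $h$ has
norm at most $2^{h/r}\cdot2r\sqrt{V2^{-h}}\le2^{1-h/4}r\sqrt V$.  These bounds
sum to less than $13r\sqrt V$.  Each sum in the last maximum has mean at most
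$2V2^{-h_0}<4$.  After centering, that maximum has norm at most
$2^{h_0/r}\cdot2r\sqrt{2V2^{-h_0}}\le3r\sqrt V$.  Since $4\le r\sqrt V$, the
claim follows.
\end{proof}

\section{A decoupling inequality}
\label{sec:decoupling}

We first record that a dense family of sets usually stays dense when membership
is prescribed on a sparse random set of elements.

\begin{lemma}
\label{lem:restriction}
Let $L\ge1$, and let $\cR$ consist of a proportion at least $e^{-L}$ of the
subsets of a finite set $A$.  Let $S$ be a uniformly random subset of $A$.
Independently of $S$, let $J$ contain each element of $A$ independently with
probability $\tau\le1/(8L)$.  Then, with probability at least $1/2$, the family
$\cR$ contains a proportion at least $e^{-L}/2$ of the sets $R\subseteq A$ with
$R\cap J=S\cap J$.
\end{lemma}

\begin{proof}
Identify subsets with elements of $\{0,1\}^A$.  Let $\mu$ be the uniform law on
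$\{0,1\}^A$, let $\nu$ be the uniform law on $\cR$, and let $\mu_J,\nu_J$ be
their marginals on $J$.  Order $A$ and let $Y$ have law $\nu$.  By the chain
rule for the entropy $H$, and because conditioning does not increase entropy,
\[
H(\nu_J)\ge\sum_{i\in J}H\bigl(Y_i\mid(Y_l)_{l<i}\bigr).
\]
Averaging over $J$ gives Shearer's inequality $\E H(\nu_J)\ge\tau H(\nu)$.  In
terms of relative entropy,
\[
\E\KL(\nu_J\|\mu_J)=\tau|A|\log2-\E H(\nu_J)
\le\tau\KL(\nu\|\mu)\le\tau L\le\frac18.
\]
Pinsker's inequality $d_{\mathrm{TV}}\le\sqrt{\KL/2}$ and Jensen's inequality
give $\E\,d_{\mathrm{TV}}(\nu_J,\mu_J)\le1/4$.  The set on which
$\nu_J<\mu_J/2$ has $\mu_J$-measure at most $2d_{\mathrm{TV}}(\nu_J,\mu_J)$.
Thus $\nu_J(S\cap J)\ge\mu_J(S\cap J)/2$ with probability at least $1/2$.  The
proportion in the statement equals $\mu(\cR)\nu_J(S\cap J)/\mu_J(S\cap J)$.
\end{proof}

When $A$ and $j\in A$ are given, $\Av_R$ denotes the average over all subsets
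$R\subseteq A\setminus\{j\}$.  The symbol $\E_j$ denotes expectation over $W_j$
alone.  The averages in the next statement may each depend on all the
variables, but the bound has the product form of independent events.

\begin{proposition}[Decoupling]
\label{prop:decoupling}
Let $(W_j)_{j\in A}$ be finitely many independent random vectors.  For $j\in A$
and $R\subseteq A\setminus\{j\}$, let $g_{j,R}\ge0$ be a measurable function of
$W_j$ and $(W_i)_{i\in R}$.  Suppose that $r_j\ge4$ and
\[
\E_j\bigl[g_{j,R}^{\,r_j}\bigr]\le1
\]
for all $j$, all $R$, and all values of $(W_i)_{i\in R}$.  If $B\ge e$ and
$K_j\ge e^4$, then
\[
\Prob\bigl[\Av_R\min\{g_{j,R},BK_j\}\ge K_j\text{ for all }j\in A\bigr]
\le\prod_{j\in A}2e^{-\kappa_j},
\qquad
\kappa_j=\frac{r_j}{500}\,\frac{\log(BK_j)}{\log B}.
\]
\end{proposition}

\begin{proof}
Let $S$ be a uniformly random subset of $A$, and let $\tau_j$, $j\in A$, be
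uniform on $[0,1]$.  These auxiliary variables are independent of each other and
of the $W_j$, and $\E'$ denotes expectation over them.  Put
$J_j=\{i\in A:\tau_i<\tau_j\}$.  Let $\Gamma_j$ be $1$ plus the average of
$g_{j,R}^{\,r_j}$ over those $R\subseteq A\setminus\{j\}$ for which
$R\cap J_j=S\cap J_j$.

Fix $S$ and distinct values $\tau_j$.  Then $\E_j\Gamma_j\le2$, and $\Gamma_j$
does not depend on $W_i$ for $i\in J_j\setminus S$.  Consider
$\prod_{j\notin S}\Gamma_j$.  If $j\notin S$ has the smallest $\tau_j$, then
$W_j$ occurs only in the factor $\Gamma_j$, and integrating it out replaces that
factor by at most $2$.  Continuing in increasing order of $\tau_j$ gives
$\E\prod_{j\notin S}\Gamma_j\le2^{|A|}$.  Under $\E'$, the event $j\notin S$ has
probability $1/2$ and is independent of $\Gamma_j$.  Jensen's inequality
therefore yields
\begin{equation}
\E\exp\Bigl(\frac12\sum_{j\in A}\E'\log\Gamma_j\Bigr)
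\le\E\,\E'\prod_{j\notin S}\Gamma_j\le2^{|A|}.
\label{eq:exp-moment}
\end{equation}

Now fix $j$ and values of the $W_i$ for which
$\Av_R\min\{g_{j,R},BK_j\}\ge K_j$.  We show that
$\frac12\E'\log\Gamma_j\ge\kappa_j$.  Write $K=K_j$ and $r=r_j$.  There is an
integer $m\ge0$ such that $\min\{g_{j,R},BK\}>Ke^m/2$ for a proportion at least
$e^{-2m-3}$ of the sets $R$.  Otherwise the average would be at most
\[
\frac K2+\sum_{m\ge0}\frac K2e^{m+1}e^{-2m-3}<K.
\]
This $m$ satisfies $e^m<2B$, so $m\le1+\log B$.  Put $L=2m+3$.

Conditionally on $\tau_j$, the set $J_j$ contains each element of
$A\setminus\{j\}$ independently with probability $\tau_j$.  We apply
Lemma~\ref{lem:restriction} whenever $\tau_j\le1/(8L)$.  With auxiliary
probability at least $1/(16L)$ we obtain
\[
\log\Gamma_j\ge r(\log K+m-\log2)-2m-4\ge\frac r2(\log K+m),
\]
where the last step uses $r\ge4$ and $\log K\ge4$.  Since $\Gamma_j\ge1$
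always, and since $(\log K+m)/(2m+3)$ decreases in $m$,
\[
\frac12\E'\log\Gamma_j
\ge\frac r{64}\,\frac{\log K+m}{2m+3}
\ge\frac r{64}\,\frac{\log K+\log B}{2\log B+5}
\ge\frac r{448}\,\frac{\log(BK)}{\log B}\ge\kappa_j.
\]
Markov's inequality applied to \eqref{eq:exp-moment} completes the proof.
\end{proof}

\section{The peeling argument}
\label{sec:peeling}

Until the statement of Theorem~\ref{thm:main}, we fix $k\ge8$, $N\ge2d$,
$0<\varepsilon\le1/4$, and coordinatewise $k$-wise independent points
$\bX_1,\ldots,\bX_N$ with local discrepancy $\Delta$.

Let $Q_1$ be the least power of two with $Q_1\ge(4d)^8$.  We call $N$
\emph{moderate} if $N<Q_1^6$, and \emph{large} otherwise.  If $N$ is moderate,
let $Q$ be the largest power of two not exceeding $N$.  If $N$ is large, let
$Q=Q_1$.  Since $Q_1\le(2d)^{17}$, in both cases
\begin{equation}
2\le Q\le\min\{N,(2d)^{102}\}.
\label{eq:Q}
\end{equation}

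The \emph{types} are the singletons $\{a/Q\}$, $1\le a<Q$, and, only when $N$ is
large, the open intervals $(a/Q,(a+1)/Q)$, $0\le a<Q$.  A vector
$\bz\in(0,1]^d$ is \emph{admissible} if each coordinate equals $1$ or belongs to
a type.  Thus the admissible vectors are the grid vectors in $(0,1]^d$ for
moderate $N$, and all of $(0,1]^d$ for large $N$.  The \emph{active set} of
$\bz$ is $\{j:z_j<1\}$.

The way a face is moved depends on its type $T$ and on the number $s\in[d]$ of
active coordinates.  We define a width $w=w_s(T)$ and a target $y=y_s(T)$.
\begin{itemize}
\item If $T$ is an open interval, then $w=1/Q$ and $y$ is its right endpoint.
\item If $T=\{z\}$, let $\ell$ be the power of two for which $z/\ell$ is an odd
integer.  Put $w=\ell$ if $(1-z)\ell<s^{-2}$, and $w=1-z$ otherwise.  In both
cases $y=z+w$.
\end{itemize}
The move is \emph{long} if $T=\{z\}$ and $(1-z)\ell\ge s^{-2}$, and \emph{short}
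otherwise.  As $\ell\le1-z$, long moves have $w\ge1/s$ and short moves have
$w\le1/s$.  Always $1/Q\le w\le y$ and $T\subseteq[y-w,y)$.  Put
\begin{equation}
\rho_s(T)=\frac ds\max\left\{sw,\frac1{sw}\right\},
\qquad
b_s(T)=\varepsilon\max\left\{w,\Bigl(\frac w{ds^2}\Bigr)^{1/4}\right\}.
\label{eq:rho-b}
\end{equation}
The first number will measure the cost of the type in a union bound.  The second
is the error that we allow for the move.

\begin{lemma}
\label{lem:types}
For every $s\in[d]$ and every type $T$, with $w=w_s(T)$,
\begin{equation}
1\le\rho_s(T)\le dQ,
\qquad
b_s(T)\ge\varepsilon\sqrt{w/d}\;\rho_s(T)^{1/4}.
\label{eq:type-bounds}
\end{equation}
Moreover, $\sum_T\rho_s(T)^{-3}\le6(s/d)^3$.
\end{lemma}

\begin{proof}
For a long move, $\rho_s(T)=dw$ and $w=\sqrt{w/d}\,\rho_s(T)^{1/2}$.  For a
short move, $\rho_s(T)=d/(s^2w)$ and
$(w/(ds^2))^{1/4}=\sqrt{w/d}\,\rho_s(T)^{1/4}$.  This gives
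\eqref{eq:type-bounds}.

Put $t(T)=\max\{sw,1/(sw)\}\ge1$ and let $\theta\ge1$.  For a singleton $\{z\}$
we have $t(T)=\max\{s(1-z),1/(s\ell)\}$.  If this is at most $\theta$, then
$1-z\le\theta/s$, and $1-z$ is a positive multiple of the least power of two
that is at least $1/(s\theta)$.  There are at most $\theta^2$ such $z$.  The $Q$
open types, if present, have $t(T)=Q/s\ge\sqrt Q$.  Hence at most $2\theta^2$
types satisfy $t(T)\le\theta$, and
$\sum_Tt(T)^{-3}\le\int_1^\infty3\theta^{-4}\cdot2\theta^2\,d\theta=6$.
\end{proof}

Let $\bz$ be admissible, with active set $A$ of size $s$ and types $T_j\ni z_j$.
For $j\in A$, put $y_j=y_s(T_j)$, and let $\bz'$ be obtained by replacing $z_j$
with $y_j$.  Then $\bz'$ is admissible.  The \emph{error} of this move is
\begin{equation}
\delta_j(\bz)
=\Delta(\bz)-\frac{z_j}{y_j}\Delta(\bz')
=\frac1N\sum_{n=1}^N\eta_{[z_j,y_j)}^{y_j}(X_{n,j})
\prod_{i\in A\setminus\{j\}}\ind_{[0,z_i)}(X_{n,i}).
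\label{eq:error}
\end{equation}
The second equality follows from \eqref{eq:eta-move}, since the volumes cancel.
We call $\bz$ \emph{blocked} if $A\ne\emptyset$ and $|\delta_j(\bz)|>b_s(T_j)$
for every $j\in A$.

\begin{lemma}[Peeling]
\label{lem:peeling}
If no admissible vector is blocked, then $|\Delta(\bz)|\le53\varepsilon$ for
every admissible $\bz$.
\end{lemma}

\begin{proof}
Starting from $\bz$, repeatedly make a move whose error is within the allowance.
A given coordinate makes at most one move from an open type, then short moves
from singletons with strictly increasing widths, and then at most one long move.
The process therefore ends at $(1,\ldots,1)$, where $\Delta=0$.  Let
$\pi_0<\pi_1<\cdots$ be the volumes of the successive boxes and let
$e_0,e_1,\ldots$ be the errors of the moves.  Iterating \eqref{eq:error} gives
\begin{equation}
\Delta(\bz)=\sum_i\frac{\pi_0}{\pi_i}\,e_i.
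\label{eq:telescoping}
\end{equation}
The maximum defining $b_s(T)$ is attained by its first term for a long move, and
by its second term for an open type.  So every move is of at least one of the
following two kinds.

First, the move starts from a singleton and $|e_i|\le\varepsilon w$.  Then
$1-\pi_i/\pi_{i+1}=w/y\ge w$, so its term in \eqref{eq:telescoping} has absolute
value at most $\varepsilon(\pi_0/\pi_i-\pi_0/\pi_{i+1})$.  These moves
contribute at most $\varepsilon$ in total.

Second, the move is short and $|e_i|\le\varepsilon(w/(ds^2))^{1/4}$.  Consider
the coordinate, if there is one, whose last move lowers the number of active
coordinates from $m$ to $m-1$.  All its moves have $s\ge m$.  The widths of its
short moves are powers of two not exceeding $1/m$, and each occurs at most
twice.  Its moves of the second kind thus contribute at most
\[
\varepsilon d^{-1/4}m^{-1/2}\cdot\frac{2m^{-1/4}}{1-2^{-1/4}}
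\le13\varepsilon d^{-1/4}m^{-3/4}.
\]
Since $\sum_{m\le d}m^{-3/4}\le4d^{1/4}$, the sum over all coordinates is at
most $52\varepsilon$.
\end{proof}

It remains to show that blocked vectors are unlikely to exist.  Put
$\sigma_z=2\ind_{[0,z)}-1$ and define the parity vectors
\[
\chi_{R,\bz}=\Bigl(\prod_{i\in R}\sigma_{z_i}(X_{n,i})\Bigr)_{n=1}^N
\in\{-1,1\}^N.
\]
Expanding the product of the factors $(1+\sigma_{z_i})/2$ gives
\begin{equation}
\prod_{i\in A\setminus\{j\}}\ind_{[0,z_i)}(X_{n,i})=\Av_R\,(\chi_{R,\bz})_n.
\label{eq:parity}
\end{equation}

For large $N$ we must control these vectors while each $z_i$ varies within its
type.  A crude equidistribution property is enough.  A \emph{cell of order $m$}
in the coordinates $R\subseteq[d]$ is a box
$\prod_{i\in R}[c_iQ^{-a_i},(c_i+1)Q^{-a_i})\subseteq[0,1)^R$ with nonnegative
integers $a_i,c_i$ and $\sum_ia_i=m$.  For large $N$, let $m_0$ be the largest
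integer with $NQ^{-m_0/2}\ge Q$.  Then
\begin{equation}
m_0\ge10,\qquad Q\le NQ^{-m_0/2}<Q^{3/2}.
\label{eq:m0}
\end{equation}
We call $R$ \emph{regular} if, for $1\le m\le m_0$, each cell of order $m$ in
the coordinates $R$ contains at most $NQ^{-m/2}$ of the projected points.  For
moderate $N$, every $R$ is called regular.  Regularity of $R$ depends only on
the columns in $R$, and it passes to subsets.

\begin{lemma}
\label{lem:regular}
The set $[d]$ is regular with probability at least $1-1/(4d)$.
\end{lemma}

\begin{proof}
We may assume that $N$ is large.  The number $Z$ of points in a cell of order
$m\le m_0$ satisfies $\E[Z(Z-1)(Z-2)(Z-3)]\le(NQ^{-m})^4$.  Since
$NQ^{-m/2}\ge6$, Markov's inequality gives $\Prob[Z>NQ^{-m/2}]\le16Q^{-2m}$.
There are at most $(dQ)^m$ cells of order $m$.  The failure probability is thus
at most $16\sum_{m\ge1}(d/Q)^m\le32d/Q\le1/(4d)$.
\end{proof}

Fix a nonempty $A\subseteq[d]$ of size $s$ and types $(T_j)_{j\in A}$, and write
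$w_j=w_s(T_j)$ and $y_j=y_s(T_j)$.  For $j\in A$, $v\in\mathbb R^N$ and
$R\subseteq A\setminus\{j\}$, put
\begin{equation}
[v]_j=\sup_{y_j-w_j\le z\le y_j}
\Bigl|\sum_{n=1}^Nv_n\eta_{[z,y_j)}^{y_j}(X_{n,j})\Bigr|,
\qquad
G_{j,R}=\sup_{z_i\in T_i\ (i\in R)}[\chi_{R,\bz}]_j.
\label{eq:G}
\end{equation}
The seminorm $[v]_j$ is at most $\sum_n|v_n|$.  The variable $G_{j,R}$ depends
only on the columns in $R\cup\{j\}$.

\begin{lemma}[Maximal inequality for parities]
\label{lem:parities}
Let $r$ be even with $8\le r\le k$.  Fix values of the columns in $R$ for which
$R$ is regular.  Then $(\E_jG_{j,R}^r)^{1/r}\le41r\sqrt{Nw_j}$.
\end{lemma}

\begin{proof}
By \eqref{eq:Q}, $Nw_j\ge1$.  If $N$ is moderate or $R=\emptyset$, only one
vector $\chi_{R,\bz}$ occurs, and Lemma~\ref{lem:column} applies with $M=N$.
Assume now that $N$ is large and $R\ne\emptyset$.

For $i\in R$ and $a\ge1$, put $z_i^{(a)}=Q^{-a}\lfloor Q^az_i\rfloor$.  The
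number $z_i^{(1)}$ is determined by $T_i$.  We have
$\sigma_{z_i}=\sum_{a\ge0}f_{i,a}$, where
\[
f_{i,0}=\sigma_{z_i^{(1)}},
\qquad
f_{i,a}=2\ind_{[z_i^{(a)},z_i^{(a+1)})}\quad(a\ge1).
\]
At each point, at most two terms of this series are nonzero.  Hence
\[
\chi_{R,\bz}=\sum_{\ba\in\mathbb N_0^R}f_{\ba},
\qquad
f_{\ba}=\Bigl(\prod_{i\in R}f_{i,a_i}(X_{n,i})\Bigr)_{n=1}^N.
\]
Write $|\ba|=\sum_ia_i$.  At most $d^m$ multi-indices have $|\ba|=m$.

Fix $\ba$ with $|\ba|=m<m_0$.  As the $z_i$ range over their types, $f_{\ba}$
takes at most $Q^m$ values, because $z_i^{(a_i+1)}$ takes at most $Q^{a_i}$
values.  Each value has entries bounded by $2^m$ and is supported on the points
of one cell of order $m$.  By regularity, Lemma~\ref{lem:column} applies to
$2^{-m}f_{\ba}$ with $M=NQ^{-m/2}$; here $Mw_j\ge1$ by \eqref{eq:m0}.  With
norms taken over $W_j$, we obtain
\begin{align*}
\Bigl\|\sum_{|\ba|<m_0}\sup_{\bz}[f_{\ba}]_j\Bigr\|_r
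&\le\sum_{m<m_0}d^mQ^{m/r}2^m\cdot20r\sqrt{Nw_j}\,Q^{-m/4}\\
&\le20r\sqrt{Nw_j}\sum_{m\ge0}\bigl(2dQ^{-1/8}\bigr)^m
\le40r\sqrt{Nw_j}.
\end{align*}

If $|\ba|\ge m_0$, let $i^*$ be the first index at which the partial sums of
$\ba$ reach $m_0$.  Define $\ba'$ by $a_i'=a_i$ for $i<i^*$, $a_i'=0$ for
$i>i^*$, and $|\ba'|=m_0$.  Then $i^*$ is the last index with $a'_i\ge1$.  The
sum of all $f_{\ba}$ belonging to a given $\ba'$ is the vector of values of the
tensor product
\[
\prod_{i<i^*}f_{i,a_i'}\cdot
\Bigl(\sum_{a\ge a'_{i^*}}f_{i^*,a}\Bigr)\cdot\prod_{i>i^*}\sigma_{z_i}.
\]
This function is bounded by $2^{m_0}$ and supported in one cell of order $m_0$.
By regularity, \eqref{eq:m0} and $2d\le Q^{1/8}$, we have, for every $\bz$,
\[
\Bigl[\sum_{|\ba|\ge m_0}f_{\ba}\Bigr]_j
\le(2d)^{m_0}NQ^{-m_0/2}
\le Q^{m_0/8}\sqrt{NQ^{-m_0/2}}\;Q^{3/4}
\le\sqrt{N/Q}\le\sqrt{Nw_j}.
\]
Adding the two estimates proves the lemma.
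\end{proof}

\begin{theorem}
\label{thm:main}
There are absolute constants $C\ge1$ and $c>0$ with the following property.  Let
$d,N\ge1$ and $k\ge8$ be integers, and let $\bX_1,\ldots,\bX_N$ be
coordinatewise $k$-wise independent points in $[0,1)^d$.  Then
\begin{equation}
\Prob\left[D_N^*(\bX_1,\ldots,\bX_N)
\le C\left(\sqrt{\frac dN}+N^{-ck/\log(2d)}\right)\right]\ge1-\frac1{2d}.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Put $c=10^{-8}$ and choose $C_0\ge400^2$ such that
\begin{equation}
\frac{C_0^{1/2}\rho^{1/8}}{50000}\ge12\log(2\rho)\qquad\text{for all }\rho\ge1.
\label{eq:C0}
\end{equation}
Let
\[
\varepsilon=C_0\sqrt{d/N}+N^{-ck/\log(2d)}.
\]
We prove that $D_N^*\le55\varepsilon$ with the stated probability, so that
$C=55C_0$ works.  Since $D_N^*\le1$, we may assume $\varepsilon\le1/4$.  Then
$N\ge2d$, and $B=4/\varepsilon$ satisfies $e\le B\le\varepsilon^{-2}$.  In
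particular,
\begin{equation}
\log B\le\frac{2ck\log N}{\log(2d)}.
\label{eq:logB}
\end{equation}

Fix a nonempty $A\subseteq[d]$ of size $s$ and types $(T_j)_{j\in A}$.  Let
$\mathcal E$ be the event that $[d]$ is regular and some vector with this active
set and these types is blocked.  Write $\rho_j=\rho_s(T_j)$ and $b_j=b_s(T_j)$.
We claim that
\begin{equation}
\Prob[\mathcal E]\le\prod_{j\in A}2(2\rho_j)^{-12}.
\label{eq:blocked}
\end{equation}

Let $\overline\eta_j=\overline\eta_{[y_j-w_j,y_j)}^{y_j}$ and
\[
\overline G_j=\Bigl|\sum_{n=1}^N\overline\eta_j(X_{n,j})
-N\int_0^1\overline\eta_j\Bigr|.
\]
Then $G_{j,R}\le2Nw_j+\overline G_j$ for every $R$.  On $\mathcal E$, formulas
\eqref{eq:error} and \eqref{eq:parity} give $\Av_RG_{j,R}\ge Nb_j$ for every
$j\in A$.  It follows that, on $\mathcal E$,
\begin{equation}
\Av_R\min\{G_{j,R}+\overline G_j,\ BNb_j\}\ge Nb_j\qquad(j\in A).
\label{eq:capped}
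\end{equation}
Indeed, this is clear if $\overline G_j\ge Nb_j$.  Otherwise
$b_j\ge\varepsilon w_j$ gives
$G_{j,R}+\overline G_j\le2Nw_j+2Nb_j\le BNb_j$, so the truncation has no effect.

Put
\[
\Omega_j=\varepsilon\sqrt{N/d}\;\rho_j^{1/4}\ge C_0\rho_j^{1/4},
\]
and let $r_j$ be the largest even integer not exceeding
$\min\{k,\Omega_j^{1/2}/50\}$.  Then $r_j\ge8$, and $r_j$ is at least half of
this minimum.  Define
\[
g_{j,R}=\ind_{\{R\text{ is regular}\}}\,
\frac{G_{j,R}+\overline G_j}{50r_j\sqrt{Nw_j}},
\qquad
K_j=\frac{Nb_j}{50r_j\sqrt{Nw_j}}.
\]
Lemma~\ref{lem:moment} gives $\|\overline G_j\|_{r_j}\le3r_j\sqrt{Nw_j}$.
Together with Lemma~\ref{lem:parities}, this shows $\E_jg_{j,R}^{\,r_j}\le1$.
By \eqref{eq:type-bounds},
\[
K_j\ge\frac{\Omega_j}{50r_j}\ge\Omega_j^{1/2}\ge e^4.
\]
In view of \eqref{eq:capped}, Proposition~\ref{prop:decoupling} yields
$\Prob[\mathcal E]\le\prod_{j\in A}2e^{-\kappa_j}$.  To obtain
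\eqref{eq:blocked}, we check that $\kappa_j\ge12\log(2\rho_j)$.

If $\Omega_j^{1/2}/50\le k$, then
$\kappa_j\ge r_j/500\ge\Omega_j^{1/2}/50000$, and \eqref{eq:C0} applies.
Otherwise $r_j\ge k/2$.  Since
$BK_j\ge(\Omega_j/\varepsilon)^{1/2}\ge(\rho_jN/d)^{1/8}$, inequality
\eqref{eq:logB} gives
\[
\kappa_j\ge\frac1{16000c}\,\frac{\log(2d)\log(\rho_jN/d)}{\log N}
=\frac1{16000c}\,\frac{\alpha(\beta+\gamma)}{\alpha+\beta}
\ge\frac{\min\{\alpha,\gamma\}}{16000c},
\]
where $\alpha=\log(2d)$, $\beta=\log(N/(2d))\ge0$ and $\gamma=\log(2\rho_j)$.
By \eqref{eq:Q} and \eqref{eq:type-bounds}, $\gamma\le103\alpha$.  Thus
$\kappa_j\ge\gamma/(16000\cdot103\,c)\ge12\gamma$, and \eqref{eq:blocked} is
proved.

We now sum \eqref{eq:blocked} over all active sets and types.  By
Lemma~\ref{lem:types} and $\binom ds\le(ed/s)^s$, the probability that $[d]$ is
regular and a blocked vector exists is at most
\[
\sum_{s=1}^d\binom ds\Bigl(2^{-11}\sum_T\rho_s(T)^{-3}\Bigr)^s
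\le\sum_{s=1}^d\left(\frac{6e}{2^{11}}\,\frac{s^2}{d^2}\right)^s
\le\sum_{s=1}^d\frac sd\,100^{-s}\le\frac1{4d}.
\]
By Lemmas~\ref{lem:peeling} and~\ref{lem:regular}, with probability at least
$1-1/(2d)$ we have $|\Delta(\bz)|\le53\varepsilon$ for all admissible $\bz$.
Also $\Delta(\bz)=0$ if some $z_j=0$.  For large $N$ this covers all boxes.  For
moderate $N$, every box lies between two grid boxes whose volumes differ by at
most $d/Q\le2d/N\le2\varepsilon$.  In both cases $D_N^*\le55\varepsilon$.
\end{proof}

\begin{remark}
Any success probability $u\in(0,1)$ is obtained by replacing $d$ in the bound
with $D=\max\{d,\lceil1/(2(1-u))\rceil\}$.  Indeed, one may append $D-d$
independent columns, and deleting coordinates does not increase the star
discrepancy.
\end{remark}

With $c$ as in Theorem~\ref{thm:main}, put
\begin{equation}
k_*(d,N)=8+\left\lceil\frac1{2c}\min\{\log(2d),\ \log_+(N/d)\}\right\rceil.
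\label{eq:kstar}
\end{equation}

\begin{corollary}[Logarithmic independence]
\label{cor:inverse}
If $k\ge k_*(d,N)$, then coordinatewise $k$-wise independent points satisfy
$D_N^*\le2C\sqrt{d/N}$ with probability at least $1-1/(2d)$.  In particular, for
$0<\varepsilon\le1$, they have discrepancy at most $\varepsilon$ with this
probability when
\[
N=\lceil4C^2d\varepsilon^{-2}\rceil,
\qquad
k=k_*(d,N)=O\bigl(1+\min\{\log d,\log\varepsilon^{-1}\}\bigr).
\]
\end{corollary}

\begin{proof}
The bound is trivial for $N<2d$.  For $N\ge2d$, each of the inequalities
$2ck\ge\log(2d)$ and $2ck\ge\log(N/d)$ implies
$N^{-ck/\log(2d)}\le\sqrt{d/N}$.
\end{proof}

\section{The optimal degree over a finite field}
\label{sec:field}

\begin{definition}[Polynomial point sets]
\label{def:polynomial}
Let $q=p^h\ge N$ with $p$ prime.  Fix distinct nodes $\xi_1,\ldots,\xi_N\in\F_q$
and a bijection $\iota:\F_q\to\{0,\ldots,q-1\}$.  For
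$\boldsymbol F=(F_1,\ldots,F_d)\in\F_q[x]^d$, the multiset $P(\boldsymbol F)$
consists of the points
\[
\bx_n=\frac1q\bigl(\iota(F_1(\xi_n)),\ldots,\iota(F_d(\xi_n))\bigr),
\qquad1\le n\le N.
\]
We call $\iota$ \emph{digital} if $\iota(a)=\sum_{i=0}^{h-1}a_ip^i$, where
$a_0,\ldots,a_{h-1}\in\{0,\ldots,p-1\}$ are the coordinates of $a$ in a fixed
basis of $\F_q$ over $\F_p$.
\end{definition}

Residues modulo a prime and the binary representation of $\F_{2^h}$ are both
digital encodings.  Choosing $F_1,\ldots,F_d$ independently and uniformly among
the polynomials of degree less than $k$ gives exactly the construction of
\cite[Section~4]{Suz26}.

\begin{theorem}[Random polynomials]
\label{thm:polynomial}
Let $k\ge8$, and let $F_1,\ldots,F_d$ be independent and uniform among the
polynomials over $\F_q$ of degree less than $k$.  For every $N\le q$, all
distinct nodes and every bijection $\iota$, with probability at least
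$1-1/(2d)$,
\[
D_N^*(P(\boldsymbol F))\le(C+1)\sqrt{\frac dN}+CN^{-ck/\log(2d)}.
\]
If $k\ge k_*(d,N)$, then $D_N^*(P(\boldsymbol F))\le(2C+1)\sqrt{d/N}$ with
probability at least $1-1/(2d)$.
\end{theorem}

\begin{proof}
We may assume $N\ge d$.  By Lagrange interpolation, the values of $F_j$ at any
$k$ or fewer nodes are independent and uniform on $\F_q$.  Following
\cite{Suz26}, take independent uniform variables $U_{n,j}\in[0,1)$, independent
of $\boldsymbol F$, and set
\begin{equation}
X_{n,j}=x_{n,j}+U_{n,j}/q.
\label{eq:jitter}
\end{equation}
These points are coordinatewise $k$-wise independent.  The inequality
$x_{n,j}<z_j$ is equivalent to $X_{n,j}<\lceil qz_j\rceil/q$, and this rounding
of $\bz$ changes the volume by at most $d/q\le\sqrt{d/N}$.  Hence
\[
D_N^*(P(\boldsymbol F))\le D_N^*(\bX_1,\ldots,\bX_N)+\sqrt{d/N}.
\]
Theorem~\ref{thm:main} and Corollary~\ref{cor:inverse} give the two assertions.
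\end{proof}

\begin{theorem}[Lower bound for all polynomials]
\label{thm:lower}
Let $\iota$ be digital, $d\ge16$, $k\ge1$ and $k\log q\le\sqrt d$.  For every
$N\le q$, all nodes, and all $F_1,\ldots,F_d\in\F_q[x]$ of degree less than $k$,
\[
D_N^*(P(\boldsymbol F))\ge\frac1{64}\,q^{-9k/\log d}.
\]
\end{theorem}

\begin{proof}
Put $m=\lfloor2k\log q/\log d\rfloor+1$.  The assumptions give
$m\le2\sqrt d/\log16+1\le\sqrt d$, and therefore
\[
\binom dm\ge(d/m)^m\ge d^{m/2}>q^k.
\]
There are only $q^k$ polynomials of degree less than $k$, so two distinct
$m$-element sets of indices have the same sum of the $F_j$.  Removing their
intersection leaves disjoint nonempty sets $S,S'$, each of size at most $m$,
with
\begin{equation}
\sum_{j\in S}F_j=\sum_{j\in S'}F_j.
\label{eq:relation}
\end{equation}

Let $\psi(t)=\exp(2\pi\mathrm i\lfloor pt\rfloor/p)$ for $t\in[0,1)$.  This
function has integral zero.  Since $\iota$ is digital,
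$a\mapsto\psi(\iota(a)/q)$ is an additive character of $\F_q$.  By
\eqref{eq:relation}, the function
\[
f(\bx)=\prod_{j\in S}\psi(x_j)\prod_{j\in S'}\overline{\psi(x_j)}
\]
equals $1$ at every point of $P(\boldsymbol F)$, while its integral is zero.

The step function $\psi$ has modulus one and $p-1$ jumps, each of modulus at
most $2\pi/p$.  It is thus a linear combination of the indicators
$\ind_{[0,a/p)}$, $1\le a\le p$, with coefficients of total modulus at most
$1+2\pi<8$.  Consequently $f$ is a combination of indicators of anchored boxes
with coefficients of total modulus at most $8^{2m}$.  It follows that
$1\le64^mD_N^*(P(\boldsymbol F))$.  Since $2\log64<9$, this proves the theorem.
\end{proof}

\begin{remark}
The function $f$ takes the same values at the points \eqref{eq:jitter} as at the
grid points.  Choose for $q$ the least power of two with $q\ge N$.  For
$d\ge16$, $N\ge2$ and $2k\log N\le\sqrt d$, we obtain coordinatewise $k$-wise
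independent points whose discrepancy is always at least $N^{-18k/\log d}/64$.  In
this range, the second term of \eqref{eq:main} is thus sharp apart from the
values of the constants.  The first term is needed already for independent
points \cite{Doe14}.
\end{remark}

\begin{corollary}[The optimal degree]
\label{cor:degree}
Fix $C'\ge2C+1$.  Let $d\le N\le\exp(d^{1/3})$ and $N\le q\le N^2$, fix the
nodes, and let $\iota$ be digital.  Let $k_{\min}$ be the least $k\ge1$ for which
some polynomials of degree less than $k$ satisfy
$D_N^*(P(\boldsymbol F))\le C'\sqrt{d/N}$.  Then
\[
k_{\min}\asymp1+\min\{\log d,\ \log(N/d)\},
\]
with implied constants depending only on $C'$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:polynomial} gives $k_{\min}\le k_*(d,N)$.  For the lower bound,
write $k=k_{\min}$.  Since $k\ge1$, we may assume $d\ge16$.  If
$k\log q>\sqrt d$, then $k>d^{1/6}/2\ge(\log d)/12$.  Otherwise
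Theorem~\ref{thm:lower} gives $N^{-18k/\log d}\le64C'\sqrt{d/N}$.  Using
$\log N=\log d+\log(N/d)$, we obtain
\[
18k\ge\frac{\log d\,\log(N/d)}{2\log N}-\log(64C')
\ge\frac14\min\{\log d,\log(N/d)\}-\log(64C').
\]
In either case, the claim follows on using $k\ge1$ once more.
\end{proof}

\begin{remark}
With a digital encoding, logarithmic degree is necessary even for polynomial
tractability with arbitrary exponents.  Fix $a>0$ and suppose that $q\le d^a$
and $D_N^*(P(\boldsymbol F))\le1/d$, where $d\ge16$.  Theorem~\ref{thm:lower}
shows that either $ak\log d>\sqrt d$ or $9ak\ge\log(d/64)$.
\end{remark}

Lowering the degree also lowers the cost of the construction.  We make no claim
that the following bit count is optimal among all samplers.

\begin{corollary}[Cost of the construction]
Let $N\ge2d$, let $q$ be the least power of two with $q\ge N$, and let
$k=k_*(d,N)$.  The point set of Theorem~\ref{thm:polynomial} is specified by
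\[
O\bigl(d\log(2d)\log(N/d)\bigr)
\]
random bits, compared with $O(d^2\log(N/d)\log N)$ in \cite{Suz26}.  Each
coordinate of each point is computed with $O(\min\{\log(2d),\log(N/d)\})$ field
operations and one evaluation of $\iota$.
\end{corollary}

\begin{proof}
The coefficients require $kd\log_2q$ bits.  Here
$k=O(\min\{\log(2d),\log(N/d)\})$ and
$\log q\le2\max\{\log(2d),\log(N/d)\}$.  The last assertion follows from
Horner's rule.
\end{proof}

\end{document}
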